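# Dynamic pricing with finite price sets: $(\log T)^{3/2}$ prices are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the revenue that a seller of perishable inventory gives up by committing to finitely many prices. A season has $T$ periods, inventories are proportional to $T$, and products draw on a network of resources. The seller chooses $\kappa_j$ prices for product $j$ and moves freely among them during the season. Loss is measured against the exact dynamic program with continuous prices. Under smoothness and non-degeneracy conditions, we show that the loss is bounded if and only if every product has $\Omega((\log T)^{3/2})$ prices. For independent or multinomial logit demand, and $\min_j\kappa_j$ of order strictly between $\log T$ and $(\log T)^{3/2}$, the loss is asymptotic to $(\log T)^3\sum_j\gamma_j/(12\kappa_j^2)$, with explicit constants $\gamma_j$. For small price sets, its growth exponent is determined by the number of disjoint bases in a matroid associated with the network. For a single product, we determine one plus the loss up to constant factors, uniformly in the number of prices.

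**Keywords** Dynamic pricing · Markov decision process · Network revenue management · Quantization · Asymptotic analysis

**Mathematics Subject Classification** 90B05 · 90C40 · 93E20 · 05B35

## 1 Introduction

### 1.1 Background

Airlines, ferry operators and retailers commonly take their prices from a short list. Avramidis and den Boer (2021) study a seller who has such a list, sells a perishable inventory in each of many seasons, and does not know demand. They judge performance against the exact Markov decision process, because a policy that is only fluid-optimal can lose a fixed amount in every season. Their strategy learns the optimal policy for the given list, so its regret per season vanishes.

One loss remains, and learning does not remove it: the loss caused by the list itself. It too recurs in every season. This paper asks how large it is for the best list of a given length, and how long the list must be to make it negligible.

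The obvious estimate rounds prices to a uniform grid of $\kappa$ points. This costs order $\kappa^{-2}$ in each of $T$ periods, which suggests using order $\sqrt T$ prices. We show that far fewer are needed. The threshold cannot be read off from the order of the gap to the fluid relaxation, since even continuous pricing falls short of the fluid value by order $\log T$.

### 1.2 Overview of contributions

Let $L$ be the loss of the best price sets of given sizes, relative to optimal continuous pricing.

Our main result, Theorem 1, states that $L=O(1)$ if and only if each product has $\Omega((\log T)^{3/2})$ prices. It allows cross-price effects, and its lower bound covers all price sets and all policies. For independent or logit demand it also gives the exact leading term of $L$ below the threshold. Asymptotically optimal prices are spaced geometrically around the fluid price.

Theorem 2 treats small price sets. Up to a factor $\log T$, the loss is $T^{1/(2b+2)}$, where $b$ is a base-packing number. On a route with several stops and independent demands, $b$ counts edge-disjoint spanning trees.

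Theorem 3 gives the entire trade-off for one product with Bernoulli demand. Uniformly over $\kappa\ge2$,
$$1+L\;\asymp\;1+\Big[\big(T/\log^3T\big)^{1/(4\kappa)}-1\Big]^2\log T .$$

### 1.3 Related literature

Gallego and van Ryzin (1994, 1997) show that fixed prices lose $O(\sqrt T)$. With continuous prices, Jasin (2014) obtains an $O(\log T)$ gap to the fluid value. Chen et al. (2016) obtain such a gap while adjusting the prices of only a basis of products. Closest to our analysis are Wang and Wang (2022), who prove that re-solving the fluid problem is within $O(1)$ of the exact optimum and that the fluid gap has order $\log T$. Proposition 1 below is a form of their comparison that applies to every policy. None of these papers on adaptive policies limits the number of distinct prices.

For a given finite price set, Feng and Xiao (2000) characterize optimal policies, and Vera et al. (2021) obtain bounded regret. Like Avramidis and den Boer, they use a benchmark restricted to the same prices.

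The value of a few prices has been studied in other models. Kim and Randhawa (2018) and Balseiro et al. (2023) show that two prices are nearly optimal in steady state, for queues and reusable resources respectively. Our results show that this fails for perishable inventory. Limits on the number of prices also appear in prophet inequalities (Huang 2026), price discrimination (Jin and Li 2026), and learning in queues (Chen et al. 2026).

We borrow several ideas. The factor $1/12$ and cube-root allocations are familiar from quantization theory (Gray and Neuhoff 1998). Geometric quantizers arise in feedback stabilization (Elia and Mitter 2001). Steering inventory along a line between two available sales rates is related to the policy of Arlotto and Gurvich (2019), and our analysis of it uses exponential drift in the manner of Hajek (1982).

**The remainder of this paper** Section 2 sets up the model and Sect. 3 describes the price sets and the policy. Section 4 proves the main theorem. Section 5 treats small price sets, and Sect. 6 discusses scope and open questions.

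**Notation** We write $\Lambda:=\log T$ and $a\vee b:=\max\{a,b\}$. The norm $\|\cdot\|$ is the maximum norm, and $Z$ is a standard normal variable. Positive constants $c,C$ may change from line to line. They depend on the demand model, but never on $T$, the price sets, their sizes, or the policy. We write $a\asymp b$ if $cb\le a\le Cb$. All statements are for sufficiently large $T$.

## 2 Problem formulation

**Basic elements** There are $m$ resources and $J$ products. A sale of product $j$ consumes the nonzero column $A_j$ of a nonnegative integer matrix $A$, whose largest entry is $\bar a$. Periods are indexed by remaining time, $t=T,\dots,1$. The inventory with $t$ periods to go is $x_t$. Initially it is the integer vector $x_T=T\rho$, for a fixed $\rho\in(0,\infty)^m$. The leftover $x_0$ is worthless.

In period $t$ the seller posts a price vector $p_t$. Its $j$th entry lies in a compact interval $I_j\subset[0,\infty)$, or equals $\infty$, which shuts the product off. A product must be shut off if the inventory does not cover it.

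At most one sale occurs per period. Given the past and $p_t$, product $j$ is sold with probability $\lambda_j(p_t)$, which is zero if it is shut off. The consumption is $D_t:=x_t-x_{t-1}$. The expected revenue is $r(p):=\sum_jp_j\lambda_j(p)$, with $\infty\cdot0=0$. The seller knows $\lambda$. Policies may be randomized and history-dependent.

**Assumptions** There are $p^*$ in the interior of $\prod_jI_j$ and $\mu\in(0,\infty)^m$ with the following properties.

- **(A1)** The function $\lambda$ is $C^3$ near $p^*$, all $\lambda_j(p^*)$ are positive, $\sum_j\lambda_j(p^*)<1$, and $A\lambda(p^*)=\rho$.
- **(A2)** For every price vector $p$, including those with shutoffs,
$$\ell(p):=r(p^*)+\mu\cdot(A\lambda(p)-\rho)-r(p)\ \ge\ c\min\{1,\|p-p^*\|^2\}.$$
- **(A3)** The matrix $M:=A\nabla\lambda(p^*)$ has rank $m$. With $H:=\nabla^2\ell(p^*)$, no row of $Q:=H^{-1}M^\top(MH^{-1}M^\top)^{-1}$ is zero.

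In words, $p^*$ is a non-degenerate fluid optimum, $\mu$ is its vector of bid prices, and every fluid price responds to inventory. For one product with $A=1$, the assumptions hold if $\lambda$ is $C^3$ with $\lambda'<0$, revenue is strongly concave in the sales rate, and $\rho$ is an interior rate below the revenue-maximizing one.

Let $\Gamma$ be the covariance matrix of $D_t$ at the price $p^*$. It is positive definite. Define
$$\sigma_j^2:=(Q\Gamma Q^\top)_{jj}>0,\qquad \gamma_j:=\tfrac12H_{jj}\sigma_j^2,\qquad \gamma:=\tfrac12\operatorname{tr}(HQ\Gamma Q^\top).$$

The matrix $H$ is diagonal for independent demands, where $\lambda_j$ depends only on $p_j$. It is also diagonal for multinomial logit demand with price coefficients $\beta_j$. Indeed, $g:=r-\mu\cdot A\lambda$ then satisfies $\partial_jg=\lambda_j[1-\beta_j(p_j-\mu\cdot A_j-g)]$, and both the bracket and $\nabla g$ vanish at $p^*$.

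**Performance measure** Let $V^\pi$ be the expected revenue of policy $\pi$, and $V:=\sup_\pi V^\pi$. For $\kappa=(\kappa_1,\dots,\kappa_J)$, let $V(\kappa)$ be the supremum over all nonempty sets $P_j\subset I_j$ with $|P_j|\le\kappa_j$, and all policies that price each product $j$ in $P_j\cup\{\infty\}$. The sets are fixed before the season starts. The *loss* is
$$L(\kappa):=V-V(\kappa).$$
We write $\kappa_{\min}:=\min_j\kappa_j$. The fluid value is $F:=Tr(p^*)$. Summing the definition of $\ell$ over the season shows that the *gap* of a policy is
$$G:=F-V^\pi=\mathbb E\sum_{t=1}^T\ell(p_t)+\mu\cdot\mathbb Ex_0. \tag{1}$$

**Re-solving the fluid problem** The next lemma describes the fluid solution when the inventory per remaining period is $y$.

**Lemma 1** *Let $\alpha\in(0,1)$. For all small $\eta>0$ there are $c_\alpha>0$ and $C^2$ maps $p(y)$ and $\mu(y)>0$, defined for $\|y-\rho\|\le2\eta$, such that:*

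*(i) $A\lambda(p(y))=y$, $p(\rho)=p^*$ and $\nabla p(\rho)=Q$.*

*(ii) $f(y):=r(p(y))$ is $C^3$, with $\nabla f(y)=\mu(y)$ and $\nabla^2f(\rho)=-Q^\top HQ$.*

*(iii) Let $\ell_y(p):=f(y)+\mu(y)\cdot(A\lambda(p)-y)-r(p)$. Let $q:=\frac12(p-p(y))^\top H(p-p(y))$, with $q=\infty$ if a product is shut off. Then*
$$\ell_y(p)\ge(1-\alpha)\min\{q,c_\alpha\},\qquad\text{and}\qquad \ell_y(p)\le(1+\alpha)q\ \text{ if }q\le c_\alpha. \tag{2}$$

*Proof of Lemma 1* Apply the implicit function theorem to $\nabla_p[r(p)-\mu\cdot A\lambda(p)]=0$ and $A\lambda(p)=y$. The linearized equations are $H\,dp+M^\top d\mu=0$ and $M\,dp=dy$. Their unique solution is $dp=Q\,dy$ and $d\mu=-Q^\top HQ\,dy$. The first-order condition gives $\nabla f=\mu(\cdot)$. This proves (i) and (ii).

The function $\ell_y$ and its gradient vanish at $p(y)$. For small $\eta$, its Hessian lies between $(1-\alpha)H$ and $(1+\alpha)H$ on a fixed small ball around $p^*$. Outside that ball, $\ell_y\ge\ell-C\eta\ge c$. This proves (iii). □

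We take $\alpha=1/2$ except in the proof of Theorem 1(b), where constants may depend on $\alpha$. We take $\eta$ so small that $2\eta<\rho_{\min}:=\min_i\rho_i$, and that $p(y)$ stays in as small a neighbourhood of $p^*$ as is needed below.

Put $\rho_t:=x_t/t$, so that
$$\rho_{t-1}=\rho_t+\frac{\rho_t-D_t}{t-1}. \tag{3}$$
Let $\nu$ be the first time, that is, the largest $t$, at which $\|\rho_t-\rho\|>\eta$ or $t\le t_0$. The constant $t_0$ is chosen so large that every product is available when $t>\nu$, and that $\|\rho_\nu-\rho\|\le2\eta$.

## 3 Proposed pricing strategy

The strategy rounds the re-solved price to a geometric grid centred at $p^*$. It requires $\kappa_{\min}\ge5$.

STRATEGY $\pi_1$.

**Step 1 (Price sets).** Let $N_j:=\lfloor(\kappa_j-3)/2\rfloor$ and $\varepsilon_j:=\Lambda/(2N_j)$. Let $P_j$ consist of $p_j^*$ and those of the points
$$p_j^*\pm T^{-1/2}e^{i\varepsilon_j},\qquad i=0,\dots,N_j,$$
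that lie in $I_j$.

**Step 2 (Rounding).** In each period $t>\nu$, price product $j$ at a point of $P_j$ nearest to $p_j(\rho_t)$.

**Step 3 (Closing).** In periods $t\le\nu$, shut off all products.

The intuition is as follows. With $t$ periods to go, the re-solved price is about $\sigma_jt^{-1/2}$ away from $p^*_j$. The grid has relative spacing $\varepsilon_j\approx\Lambda/\kappa_j$, so the mean squared rounding error should be about $\varepsilon_j^2\sigma_j^2/(12t)$. Summing over $t$ gives $\sigma_j^2\Lambda^3/(12\kappa_j^2)$.

The difficulty lies in the lower bound. A seller controls the inventory, and might steer it towards states whose ideal price is on the list. We must show that such steering does not pay.

## 4 Performance analysis

### 4.1 Main result

**Theorem 1** *(a) For all $\kappa$,*
$$L(\kappa)\ge\frac{c\,\Lambda^3}{(\kappa_{\min}+\Lambda)^2}-C .$$
*If $\kappa_{\min}\ge C\Lambda$, then $L(\kappa)\le C(1+\Lambda^3/\kappa_{\min}^2)$. In particular, $L(\kappa)=O(1)$ as $T\to\infty$ if and only if $\kappa_{\min}=\Omega(\Lambda^{3/2})$.*

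*(b) Let $H$ be diagonal. If $\kappa_{\min}/\Lambda\to\infty$ and $\kappa_{\min}/\Lambda^{3/2}\to0$, then*
$$L(\kappa)=(1+o(1))\,\frac{\Lambda^3}{12}\sum_{j=1}^J\frac{\gamma_j}{\kappa_j^2}.$$

The proof rests on three propositions. Proposition 1 expresses the loss of any policy through its deviations from the re-solved price. Proposition 2 shows that, if these deviations are small, the re-solved price is Gaussian even at very fine resolution. Proposition 3 sums this estimate over the season.

For any policy, define
$$S:=\mathbb E\sum_{t>\nu}\ell_{\rho_t}(p_t),\qquad e_t:=\mathbb 1_{[t>\nu]}\min\{1,\|p_t-p(\rho_t)\|\},\qquad a_t:=\sum_{s>t}\sqrt{t/s}\;\mathbb Ee_s^2 .$$
By (2), and since $\sum_{t<s}(ts)^{-1/2}\le2$,
$$\sum_t\mathbb Ee_t^2\le CS,\qquad a_t\le CS,\qquad\sum_t\frac{a_t}t\le CS. \tag{4}$$
Also, $\|\lambda(p_t)-\lambda(p(\rho_t))\|\le Ce_t$ when $t>\nu$.

**Proposition 1** (Loss of a policy)

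*(i) Every policy satisfies $t\,\mathbb E\|\rho_{t\vee\nu}-\rho\|^2\le C(1+a_t)$ for all $t$.*

*(ii) There is $\varepsilon_0>0$ with the following property. If $0\le\varepsilon\le\varepsilon_0$ and $e_t\le\varepsilon\|\rho_t-\rho\|+T^{-1/2}$ for all $t$, then*
$$\mathbb E\|\rho_{t\vee\nu}-\rho\|^4\le C/t^2,\qquad\mathbb E\nu\le C,\qquad S\le C(1+\varepsilon^2\Lambda).$$

*(iii) We have $F-V=\gamma\Lambda+O(1)$, and every policy satisfies*
$$S-C\sqrt{1+S}\ \le\ V-V^\pi\ \le\ S+C\sqrt{1+S}+C\,\mathbb E\nu. \tag{5}$$

*Proof of Proposition 1* By (3),
$$\rho_{t\vee\nu}-\rho=\sum_{s>t\vee\nu}\frac{A\lambda(p_s)-D_s}{s-1}+\sum_{s>t\vee\nu}\frac{\rho_s-A\lambda(p_s)}{s-1}. \tag{6}$$
The first sum is a martingale with increments $O(1/s)$, so its $L^4$ norm is at most $Ct^{-1/2}$. The second has norm at most $C\sum_{s>t}e_s/s$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{s>t}e_s/s\Big)^2\le2t^{-1/2}\sum_{s>t}e_s^2s^{-1/2}.$$
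This proves (i).

For (ii), let $U:=\max_t\sqrt t\,(\mathbb E\|\rho_{t\vee\nu}-\rho\|^4)^{1/4}$. The $L^4$ norm of $e_s$ is at most $(\varepsilon U+1)s^{-1/2}$. Thus (6) gives $U\le C+C\varepsilon U$, and $U\le C$ if $\varepsilon_0$ is small. For $t>t_0$,
$$\nu\ge t\quad\text{implies}\quad\|\rho_{t\vee\nu}-\rho\|>\eta. \tag{7}$$
Hence $\mathbb P(\nu\ge t)\le C/t^2$ and $\mathbb E\nu\le C$. The upper bound in (2) gives $S\le C\sum_t\mathbb Ee_t^2\le C(1+\varepsilon^2\Lambda)$.

For (iii), let $t>\nu$, and let $\mathbb E_t$ condition on the past and on $p_t$. The conditional second-moment matrix of $\rho_t-D_t$ is $\Gamma+O(\|\rho_t-\rho\|+e_t)$. Expanding $f(\rho_{t-1})$ around $\rho_t$, using (3) and Lemma 1, gives
$$tf(\rho_t)-r(p_t)-(t-1)\mathbb E_tf(\rho_{t-1})=\ell_{\rho_t}(p_t)+\frac\gamma t+O\Big(\frac{\|\rho_t-\rho\|+e_t}t+\frac1{t^2}\Big).$$
Sum over $t>\nu$ and take expectations. By (i), (4) and Cauchy–Schwarz, the error terms total $O(\sqrt{1+S})$. By (i) and (7), $\mathbb P(\nu\ge t)\le C\sqrt{(1+S)/t}$, so $\mathbb E\sum_{t>\nu}1/t=\Lambda+O(\sqrt{1+S})$. Therefore
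$$G=S+\gamma\Lambda+O(\sqrt{1+S})+\mathbb E\Big[\nu f(\rho_\nu)-\sum_{t\le\nu}r(p_t)\Big]. \tag{8}$$

The last term is at most $C\mathbb E\nu$. It is nonnegative, because $\ell_{\rho_\nu}\ge0$, $\mu(\rho_\nu)>0$, and the remaining consumption is at most $\nu\rho_\nu$. So every policy has $G\ge\gamma\Lambda-C$.

The policy that posts $p(\rho_t)$ for $t>\nu$ has $S=0$ and, by (ii), $\mathbb E\nu\le C$. Hence $F-V=\gamma\Lambda+O(1)$. Subtracting this from (8) gives (5). □

Now fix a product $j$, and write
$$y_t:=\mathbb 1_{[t>\nu]}\,(p_j(\rho_t)-p_j^*),\qquad\sigma:=\sigma_j .$$
We use the following martingale Berry–Esseen bound (Heyde and Brown 1970; Haeusler 1988). If $\xi_1,\dots,\xi_n$ are martingale differences whose conditional variances sum to $\Theta$, then, with an absolute constant $C$,
$$\sup_z\Big|\mathbb P\Big(\sum_i\xi_i\le z\Big)-\mathbb P(Z\le z)\Big|\le C\Big(\sum_i\mathbb E\xi_i^4+\mathbb E(\Theta-1)^2\Big)^{1/5}. \tag{9}$$

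**Proposition 2** (Effect of steering) *Let $K\ge2$ be an integer, let $t\le T/K$, and let $\mathcal U$ be a union of $N\ge1$ intervals. Every policy satisfies*
$$\big|\mathbb P(\sqrt t\,y_t\in\mathcal U)-\mathbb P(\sigma Z\in\mathcal U)\big|\le C\big(K^{1/4}\sqrt{a_t}+K^{-1/2}+Nt^{-1/8}\big).$$

The point of this bound is that $N$ multiplies only the term that does not depend on the policy.

*Proof of Proposition 2* We may assume that $t$ exceeds a large constant. We proceed in three steps.

*Step 1.* Modify the policy by posting $p(\rho_s)$ in the periods $t\vee\nu<s\le Kt$. At this price, all $J+1$ outcome probabilities are bounded away from zero. So the Kullback–Leibler divergence of the original outcome law from the modified one, in period $s$, is at most $Ce_s^2$.

By the chain rule, the divergence for the outcomes of all periods $s>t\vee\nu$ is at most
$$C\sum_{t<s\le Kt}\mathbb Ee_s^2\le C\sqrt K\,a_t .$$
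These outcomes determine $y_t$. By Pinsker's inequality, we may pass to the modified policy at the price of an error $CK^{1/4}\sqrt{a_t}$.

*Step 2.* Put $\chi:=\sqrt t\,\|\rho_{(Kt)\vee\nu}-\rho\|$, which the modification does not affect. Since $a_{Kt}\le\sqrt K\,a_t$, Proposition 1(i) gives
$$\mathbb P(\chi>1)\le\mathbb E\chi\le C(K^{-1/2}+\sqrt{a_t}). \tag{10}$$

Condition on a history before period $Kt$ with $\chi\le1$. By (7), $\nu<Kt$. From time $Kt$ to time $t$, the process $\rho_{s\vee\nu}$ is a martingale with increments $O(1/s)$. By the maximal Azuma inequality, it stays within $2t^{-1/3}$ of $\rho$, except with probability $C/t$. Outside this exceptional event, $\nu<t$ and
$$\sqrt t\,y_t=\sqrt t\,Q_j(\rho_{Kt}-\rho)+\sum_{t\vee\nu<s\le Kt}\frac{\sqrt t\,Q_j(\rho_s-D_s)}{s-1}+O(t^{-1/6}),$$
where $Q_j$ is row $j$ of $Q$.

*Step 3.* The fourth moments of the summands total at most $C/t$. The sum of their conditional variances is always bounded. Outside the exceptional event it equals $\sigma^2(1-1/K)+O(t^{-1/3})$.

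By (9), the conditional distribution function of $\sqrt t\,y_t$ is within $Ct^{-2/15}\le Ct^{-1/8}$ of that of a normal law with mean $O(\chi)$ and variance $\sigma^2(1-1/K)$. The total variation distance between this normal law and the law of $\sigma Z$ is at most $C(\chi+1/K)$. Averaging over histories and using (10) completes the proof. □

We measure rounding errors on a logarithmic scale. Let $1/\Lambda\le\varepsilon\le1$. Let $\varphi_+,\varphi_-:\mathbb R\to[0,\varepsilon]$ be 1-Lipschitz and piecewise linear, with at most $4\Lambda^2$ pieces each. Put
$$h(y):=\varphi_{\operatorname{sgn}y}(\log|y|)^2,\qquad h(0):=0 .$$
For $B\ge1$ and an integer $K\ge2$, set $t_1:=\lceil\Lambda^{24}\rceil$, $t_2:=\lfloor T/K\rfloor$, and
$$\Psi:=\sum_{t=t_1}^{t_2}\mathbb E\big[\min\{y_t^2,B/t\}\,h(y_t)\big],\qquad\Phi(z):=\int_{\log z-\frac12\log t_2}^{\log z-\frac12\log t_1}(\varphi_+^2+\varphi_-^2)(u)\,du .$$

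**Proposition 3** (Accumulated rounding error) *Every policy satisfies*
$$\Big|\Psi-\mathbb E\big[\min\{\sigma^2Z^2,B\}\,\Phi(\sigma|Z|)\big]\Big|\le CB\varepsilon^2\Lambda\Big(K^{1/4}\sqrt{S/\Lambda}+K^{-1/2}+\Lambda^{-1}\Big).$$

*Proof of Proposition 3* Let $\psi_t(z):=\min\{z^2,B\}\,h(z/\sqrt t)$. Then $0\le\psi_t\le B\varepsilon^2$ and $\Psi=\sum_tt^{-1}\mathbb E\psi_t(\sqrt t\,y_t)$.

As a function of $\log|z|$, $\psi_t$ is log-concave on each linear piece of $\varphi_\pm$. So each of its superlevel sets is a union of at most $8\Lambda^2$ intervals. Integrating Proposition 2 over the levels gives, for $t_1\le t\le t_2$,
$$|\mathbb E\psi_t(\sqrt t\,y_t)-\mathbb E\psi_t(\sigma Z)|\le CB\varepsilon^2\big(K^{1/4}\sqrt{a_t}+K^{-1/2}+\Lambda^{-1}\big).$$
Divide by $t$ and sum. By (4) and Cauchy–Schwarz, $\sum_t\sqrt{a_t}/t\le C\sqrt{S\Lambda}$.

It remains to evaluate the Gaussian sum. For $z>0$, comparison with an integral gives
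$$\sum_{t=t_1}^{t_2}\frac{h(z/\sqrt t)+h(-z/\sqrt t)}{2t}=\Phi(z)+O(\varepsilon/t_1).$$
Since $Z$ is symmetric and $\varepsilon/t_1\le\varepsilon^2$, the claim follows. □

*Proof of Theorem 1* We proceed in three steps.

*Step 1 (Arbitrary price sets).* Suppose $|P_j|\le k$, where $2\Lambda\le k\le\Lambda^2$, and put $\varepsilon:=\Lambda/k$. Let $U_+$ and $U_-$ be the sets of values $\log|p-p_j^*|$ for $p\in P_j$ above and below $p_j^*$, respectively. Take
$$\varphi_\pm(u):=\min\{\varepsilon,\operatorname{dist}(u,U_\pm)\}.$$
For $y\ne0$, the distance from $p_j^*+y$ to $P_j\cup\{\infty\}$ is at least $|y|(1-e^{-\sqrt{h(y)}})$. Hence, for $t>\nu$,
$$(p_{t,j}-p_j(\rho_t))^2\ge(1-\varepsilon)^2y_t^2h(y_t). \tag{11}$$

Consider an interval of length $l$ with no point of $U_\pm$ in its interior. The integral of $\varphi_\pm^2$ over it is at least $2\int_0^{l/2}\min\{u,\varepsilon\}^2du$. This is a convex function of $l$, so it is at least its tangent at $l=\varepsilon$, namely $\varepsilon^2l/4-\varepsilon^3/6$.

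The two integrals in $\Phi$ split into at most $k+2$ such intervals, of total length $\log(t_2/t_1)$. For fixed $K$, and uniformly in $z$,
$$\Phi(z)\ge\frac{\varepsilon^2\log(t_2/t_1)}4-\frac{(k+2)\varepsilon^3}6=(1-o(1))\frac{\varepsilon^2\Lambda}{12}.$$
For fixed $B$ and $K$, Proposition 3 now gives
$$\frac\Psi{\varepsilon^2\Lambda}\ge\frac{\mathbb E\min\{\sigma_j^2Z^2,B\}}{12}-CB\big(K^{1/4}\sqrt{S/\Lambda}+K^{-1/2}\big)-o(1). \tag{12}$$

*Step 2 (Lower bounds).* For (a), choose $j$ with $\kappa_j=\kappa_{\min}$, and let $k:=\kappa_j\vee\lceil2\Lambda\rceil$. If $k>\Lambda^2$, the bound is trivial. Otherwise (4) and (11) give $S\ge c\Psi$.

Take $B=1$, then a large constant $K$, and then a small constant $c_0$. If $S\le c_0\Lambda$, then (12) gives $S\ge c\varepsilon^2\Lambda$. If $S>c_0\Lambda$, the same bound holds directly. Finally, (5) gives $V-V^\pi\ge S/2-C$.

For (b), write $L_0:=\Lambda^3\sum_j\gamma_j/(12\kappa_j^2)$. Then $L_0\to\infty$ and $L_0=o(\Lambda)$. By (5), it suffices to show that $S\ge(1-o(1))L_0$, so we may assume $S\le L_0$.

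Apply Step 1, with $k=\kappa_j$, to each product with $\kappa_j\le\Lambda^2$, and write $\Psi_j$ for the resulting $\Psi$. The other products contribute $o(1)$ to $L_0$. The right side of (11) tends to zero uniformly, so the truncation at $c_\alpha$ in (2) has no effect. As $H$ is diagonal,
$$S\ge(1-\alpha-o(1))\sum_{j:\kappa_j\le\Lambda^2}\tfrac12H_{jj}\Psi_j .$$
Insert (12). Let $T\to\infty$, then $K\to\infty$, then $B\to\infty$, and finally $\alpha\to0$.

*Step 3 (Upper bounds).* Use $\pi_1$, with every $\kappa_j$ capped at $\lfloor\Lambda^2\rfloor$. The cap changes the claimed bounds by $o(1)$.

For product $j$, let $\varphi_+(u)=\varphi_-(u)$ be the distance from $u$ to $\{-\Lambda/2+i\varepsilon_j:0\le i\le N_j\}$ when $u\in[-\Lambda/2,0]$, and zero otherwise. Then $\Phi\le\varepsilon_j^2\Lambda/12$. For $t>\nu$,
$$(p_{t,j}-p_j(\rho_t))^2\le e^{2\varepsilon_j}y_t^2h(y_t)+1/T. \tag{13}$$
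If $\kappa_{\min}\ge C\Lambda$, Proposition 1(ii) therefore applies with $\varepsilon=C\max_j\varepsilon_j$. Together with (5), this proves (a).

In case (b), it also shows that $S=o(\Lambda)$ and $\mathbb Ey_t^4\le C/t^2$. The periods outside $[t_1,t_2]$ thus contribute $o(\varepsilon_j^2\Lambda)$ to $\sum_t\mathbb E[y_t^2h(y_t)]$. Since $y^2-\min\{y^2,B/t\}\le ty^4/B$, Proposition 3 gives
$$\sum_{t=1}^T\mathbb E[y_t^2h(y_t)]\le\varepsilon_j^2\Lambda\Big(\frac{\sigma_j^2}{12}+\frac CB+\frac{CB}{\sqrt K}+o(1)\Big).$$
Combine this with (13), (2) and (5), and take limits in the same order as before. We obtain $L(\kappa)\le(1+o(1))L_0$. □

### 4.2 Consequences

**Remark 1** Suppose that a total of $k$ prices is to be divided among the products, in the regime of Theorem 1(b). The leading term is minimized by taking $\kappa_j$ proportional to $\gamma_j^{1/3}$. Its minimum is $(\sum_j\gamma_j^{1/3})^3\Lambda^3/(12k^2)$. For one product with $A=1$, the constant is $\gamma_1=\frac12\rho(1-\rho)|f''(\rho)|$.

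**Remark 2** Suppose the strategy of Avramidis and den Boer (2021) is run with a fixed price set. By their Theorem 1, its average revenue per season converges to the optimum for that set. So $L(\kappa)$ is the best long-run loss per season, relative to continuous pricing, that a fixed list of $\kappa$ prices allows.

## 5 Extension: small price sets

### 5.1 Networks

With few prices, it pays to use different products to correct the inventory on different time scales. Let $v_1,\dots,v_J$ be the columns of $M$. Call a set of $m$ products a *basis* if its vectors $v_j$ span $\mathbb R^m$. Let $b=b(\kappa)$ be the largest length of a list of bases, repetitions allowed, in which each product $j$ appears at most $\kappa_j-1$ times. By the base-packing theorem of Edmonds (1965),
$$b=\min_E\Big\lfloor\frac{\sum_{j:v_j\notin E}(\kappa_j-1)}{m-\dim E}\Big\rfloor,$$
where $E$ ranges over the proper subspaces of $\mathbb R^m$. Our proofs use only the definition of $b$.

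**Theorem 2** *If $1\le b\le\Lambda$, then*
$$c\,T^{1/(2b+2)}\le L(\kappa)\le C\Lambda\,(T/\Lambda^3)^{1/(2b+2)}.$$

For example, take a ferry route with $N$ stops, where legs are resources, journeys are products, and demands are independent. A set of journeys is a basis exactly when it forms a spanning tree on the stops. If every journey is sold and has two prices, then $b=\lfloor N/2\rfloor$. The loss exponent is thus $1/4$ with two stops and $1/8$ with six.

We first bound the gap $G$ from below and from above.

**Proposition 4** (A missing scale) *Let $R:=T^{1/(2b+2)}$. Every policy with price sets of sizes at most $\kappa$ has $G\ge cR$.*

*Proof of Proposition 4* Since $G\ge\gamma\Lambda-C$, we may assume that $R$ is large. Let $q_j$ be a point of $P_j$ nearest to $p_j^*$. Call the other points *extra*, and call their distances from $p_j^*$ *offsets*. Put $\delta_0:=0$ and $\delta_k:=R^k/\sqrt T$ for $1\le k\le b+1$, so that $\delta_{b+1}=1$.

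For $k=0,\dots,b$, consider the products that have an extra price with offset in $[\delta_k,\delta_{k+1})$. By the definition of $b$, one of these $b+1$ sets contains no basis. Fix its index $k$, and a unit vector $\omega$ orthogonal to its vectors $v_j$.

Let $\beta:=\omega\cdot M(q-p^*)$. We claim that every permitted price vector satisfies
$$|\omega\cdot(A\lambda(p)-\rho)-\beta|\le C\delta_k+C\ell(p)/\delta_{k+1}. \tag{14}$$
Away from $p^*$, this follows from (A2). Near $p^*$, the expression on the left is
$$\sum_j(\omega\cdot v_j)(p_j-q_j)+O(\|p-p^*\|^2).$$
In each nonzero term, $p_j$ is extra and its offset $d$ lies outside $[\delta_k,\delta_{k+1})$. Hence $|p_j-q_j|\le2d\le2\delta_k+2d^2/\delta_{k+1}$, which proves (14).

Consider the last $n$ periods. Take $n:=T$ if $k=0$, and $n:=\lfloor c_1/\delta_k^2\rfloor$ otherwise, where $c_1$ is a small constant. Then $cR^2\le n\le T$. Define
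$$X:=\sum_{t\le n}\omega\cdot(D_t-A\lambda(p_t)),\qquad Y:=\omega\cdot(x_n-n\rho)-n\beta .$$
Since $Y$ is known at the start of these periods, Jensen's inequality gives $\mathbb E|Y|\le\mathbb E|Y-X|$. With (1) and (14), it follows that
$$\tfrac12\mathbb E|X|\le\mathbb E|Y-X|\le\mathbb E|\omega\cdot x_0|+Cn\delta_k+\frac{CG}{\delta_{k+1}}\le Cn\delta_k+\frac{CG}{\delta_{k+1}}.$$

Each increment of $X$ has conditional variance at least $c-C\ell(p_t)$, so $\mathbb EX^2\ge cn-CG$. Thus either $G\ge cn\ge cR$, or $\mathbb EX^2\ge cn$. In the latter case, $\mathbb EX^4\le Cn^2$ and Hölder's inequality give $\mathbb E|X|\ge c\sqrt n$. For small $c_1$ the term $Cn\delta_k$ can be absorbed, and $G\ge c\,\delta_{k+1}\sqrt n\ge cR$. □

**Proposition 5** (One basis per scale) *Let $b\ge1$, and let $R>1$ solve $R^{2b+2}\log^3R=T$. There is a constant $R_0$ such that, if $R\ge R_0$, some price sets of sizes at most $\kappa$ admit a policy with $G\le CbR\log R$.*

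*Proof of Proposition 5* Throughout, $R_0$ is as large as needed. For $0\le k\le b$, put
$$w:=40\log R,\qquad g_k:=TR^{-2k},\qquad n_k:=Rg_k,\qquad\delta_k:=\bar a\sqrt{w/g_k}.$$
Then $\delta_k=R^k\delta_0$, $g_b=R^2\log^3R$, and $\delta_b\asymp1/(R\log R)$. The *phase* $k(t)$ of period $t$ is the largest $k$ with $t-1<n_k$. Phase $k\ge1$ has at most $2n_k$ periods, and phase 0 has at least $T/2$.

*Step 1 (Price sets).* Choose $z\in\mathbb R^m$ whose coordinates $(\zeta_j^{\mathcal B})_{j\in\mathcal B}$ in every basis $\mathcal B$ are all nonzero. Scale $z$ so that each parallelotope
$$\Big\{\sum_{j\in\mathcal B}2\theta_j\zeta_j^{\mathcal B}v_j:0\le\theta_j\le1\Big\}$$
contains the cube of radius 3 around its centre $z$.

Put $u_k:=(-1)^k\delta_kz$ for $k\ge1$, and define $u_0$ by $\sum_{t=1}^Tu_{k(t)}=0$. As $n_k\delta_k=T\delta_0R^{1-k}$, we have $\|u_0\|\le C\delta_0$.

Let $\mathcal B_1,\dots,\mathcal B_b$ be the bases in the definition of $b$. Give product $j$ the *base price* $p_j(\rho+u_0)$. For each $k$ with $j\in\mathcal B_k$, also give it the *level-$k$ price*
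$$p_j^*+2(-1)^k\delta_k\zeta_j^{\mathcal B_k}.$$

Call $\mathbb E[A\lambda(p)]-\rho$ the *drift* of a randomized price vector, and $\mathbb E\ell(p)$ its *cost*. We claim:

- **(D1)** For $1\le k\le b$, every $d$ with $\|d-u_k\|\le2\delta_k$ is attainable as a drift at cost at most $C\delta_k^2$.
- **(D2)** For $1\le k<b$, every $d$ with $\|d\|\le2\delta_k$ is attainable at cost at most $C\delta_{k+1}^2$.

For (D1), consider the $2^m$ vectors that use only base and level-$k$ prices. Each costs at most $C\delta_k^2$. Their drifts lie within $C(\delta_0+\delta_k^2)\le\delta_k$ of the vertices of the parallelotope of $\mathcal B_k$, scaled by $(-1)^k\delta_k$. Comparing support functions shows that their convex hull contains the cube of radius $2\delta_k$ around $u_k$.

For (D2), mix the drifts $u_k+d$ and $u_{k+1}+d$ with weights $R/(R+1)$ and $1/(R+1)$.

*Step 2 (Policy).* Define a tolerance function by $s(t):=\delta_kt/w$ on $[g_k,n_k]$ for $1\le k\le b$, and let it be constant on the remaining intervals of $[0,T]$. This gives a continuous function, since $s(g_k)=\bar a^2/\delta_k$ and $s(n_k)=\bar a^2/\delta_{k-1}$. In phase 0 it equals $\bar a^2/\delta_0$. In phase $k\ge1$,
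$$s(t-1)\ge\bar a^2/\delta_k,\qquad0\le s(t)-s(t-1)\le\delta_k/w. \tag{15}$$

Define the deviation from the target inventory, and its normalized version, by
$$Y_t:=x_t-t\rho-\sum_{i=1}^tu_{k(i)},\qquad W_t:=Y_t/s(t).$$
Note that $Y_T=0$. In phase 0, post the base prices. In phase $k\ge1$, use the drift
$$d_t:=u_k+\delta_k\operatorname{sgn}W_t+(s(t)-s(t-1))W_t,$$
where signs are taken coordinatewise and $\operatorname{sgn}0:=1$.

Put $i_k:=(b-1-k)\vee0$. Shut off all products from the first time $\tau$ at which one of the following holds:

- **(S1)** the phase is $k\ge1$ and $\|W_t\|>wR^{i_k}$;
- **(S2)** $\|Y_t\|>\rho_{\min}t/2-\bar a$.

Condition (S2) holds at $t=0$. Before $\tau$, each resource has between $\bar a$ and $Ct$ units, so all products are available.

The drift $d_t$ is attainable. If $\|W_t\|\le w$, use (D1). If $wR^{i-1}<\|W_t\|\le wR^i$ with $1\le i\le i_k$, then $\|d_t\|\le2\delta_{k+i}$, and (D2) applies at cost $C\delta_k^2R^{2i+2}$. By (1),
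$$G\le\mathbb E\sum_{t>\tau}\ell(p_t)+C(1+\mathbb E\tau). \tag{16}$$

*Step 3 (Tracking error).* Let $\xi_t$ be $D_t$ minus its conditional mean before the price is randomized. For $t>\tau$ in phase $k\ge1$,
$$W_{t-1}=W_t-\frac{\delta_k\operatorname{sgn}W_t+\xi_t}{s(t-1)}.$$
In phase 0 the sign term is absent. For the analysis, continue this recursion after $\tau$ with $\xi_t=0$, and redefine $Y_t:=s(t)W_t$ there.

Fix a coordinate, and let $m_t$ be the expected hyperbolic cosine of that coordinate of $W_t$. In phase 0, Hoeffding's lemma gives $m_t\le\exp(T\delta_0^2/(2\bar a^2))=e^{w/2}$.

In phase $k\ge1$, put $a:=\delta_k/s(t-1)\le1$. By Hoeffding's lemma and (15), the noise contributes a factor at most $e^{a/2}$. Moreover,
$$\cosh(|v|-a)\le e^{-a}\cosh v+\sinh a,\qquad e^{a/2}\sinh a\le5(1-e^{-a/2}).$$
Therefore $m_{t-1}-5\le e^{-a/2}(m_t-5)$. In particular $m_t\le e^{w/2}$ for all $t$, and
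$$\mathbb P(\|W_t\|>v)\le2me^{-v/2}\qquad\text{for }v\ge w. \tag{17}$$

In each of the last $\lfloor g_b\rfloor+1$ periods, $a=w/g_b$. Hence $m_0\le6$, and
$$\mathbb E\|Y_0\|\le Cs(0)\le CR\log R. \tag{18}$$

*Step 4 (Costs).* Phase 0 costs at most $CT\delta_0^2\le Cw$. By (17), $\mathbb P(\|W_t\|>wR^{i-1})\le CR^{-20i}$ for $i\ge1$. So phase $k\ge1$ costs at most
$$Cn_k\delta_k^2\Big(1+\sum_{i\ge1}R^{2i+2-20i}\Big)\le CR\log R .$$

It remains to bound $\mathbb E\tau$. There are three cases.

- *Stopping by (S1).* Since $n_k\le R^{2i_k+6}$, this contributes at most $C\sum_kn_k^2R^{-20(i_k+1)}\le C$.
- *Stopping by (S2) at $t>g_b$.* Here $t\ge R^2$ and $s(t)\le\bar a\sqrt{Rt}\le\bar at^{3/4}$. So $\|W_t\|>ct^{1/4}\ge w$. By (17), the contribution is at most $C\sum_tt\exp(-ct^{1/4})\le C$.
- *Stopping by (S2) at $t\le g_b$.* Afterwards $Y$ moves by at most $\delta_b$ per period. So $\|Y_0\|\ge\rho_{\min}\tau/4-\bar a$. By (18), the contribution is at most $CR\log R$.

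Substituting in (16) completes the proof. □

*Proof of Theorem 2* Repeating a single basis shows that $\kappa_{\min}\le b+1\le2\Lambda$. So Theorem 1(a) gives $L(\kappa)\ge c\Lambda$. Since $F-V=\gamma\Lambda+O(1)$,
$$L(\kappa)\asymp F-V(\kappa). \tag{19}$$
The lower bound now follows from Proposition 4.

If $R\ge R_0$ in Proposition 5, then $\Lambda/(2b+5)\le\log R\le\Lambda/(2b+2)$. Hence $b\log R\le\Lambda$ and $R\le C(T/\Lambda^3)^{1/(2b+2)}$, which gives the upper bound. Otherwise, apply the construction with the largest number of bases for which $R\ge R_0$. For that number, $R\le R_0^2$, and so $G\le C\Lambda$. □

### 5.2 A single product

For one product, the upper bound in Theorem 2 is sharp, including its logarithms.

**Theorem 3** *Let $m=J=1$ and $A=1$. Uniformly over all integers $\kappa\ge2$,*
$$1+L(\kappa)\asymp1+\Lambda\Big[(T/\Lambda^3)^{1/(4\kappa)}-1\Big]^2 .$$

*Proof of Theorem 3* Here $b=\kappa-1$. For $\kappa\ge\Lambda$, the right side has order $1+\Lambda^3/\kappa^2$, and the claim follows from Theorems 1 and 2 and the monotonicity of $L$. For $\kappa\le\Lambda$, it has order $\Lambda(T/\Lambda^3)^{1/(2\kappa)}$. By Theorem 2 and (19), it remains to bound $G$ from below by this quantity.

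Adding prices if necessary, assume that there are exactly $\kappa$. Number their purchase probabilities $q_0,\dots,q_{\kappa-1}$ so that $\delta_i:=|q_i-\rho|$ is nondecreasing. Treat shutoff as action $\kappa$, with $q_\kappa:=0$ and $\delta_\kappa:=1$. Let $N_i$ be the expected number of uses of action $i$, and add $\mathbb Ex_0$ to $N_\kappa$. By (1) and (A2),
$$\sum_{i=0}^\kappa N_i\delta_i^2\le CG. \tag{20}$$
We may assume $\delta_0\le\min\{\rho,1-\rho\}/2$, since otherwise $G\ge cT$.

*Step 1 (A price corrects in one direction only).* Fix $0\le k<\kappa$. Take $\delta=0$ if $k=0$, and any $\delta\ge\delta_k$ otherwise. Let $1\le v\le n\le T$ with $n$ an integer, and let $v=1$ if $k=\kappa-1$. We claim that, for a small constant $c_1$, the condition $n\delta^2\le c_1v$ implies
$$N_{k+1}\delta_{k+1}+e^{v/2}\sum_{i>k+1}N_i\delta_i\ge c\sqrt{nv}. \tag{21}$$

Let action $i$ produce a sale in period $t$ when $U_t\le q_i$, where the $U_t$ are independent uniform variables. Let $B^\pm$ count the periods $t\le n$ with $U_t\le q_0\pm2\delta$. These counts are binomial and independent of $x_n$.

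Call a period $t\le n$ a *correction* if an action $i>k$ is used and $U_t$ lies between $q_0$ and $q_i$. Action $i$ makes at most $2N_i\delta_i$ corrections in expectation. Let $X$ count the corrections by action $k+1$, except that $X:=0$ if $k=\kappa-1$. Let $X'$ be $x_0$ plus the number of all remaining corrections.

Suppose $q_{k+1}\ge q_0$ or $k=\kappa-1$; the other case is symmetric. Then
$$B^--X'\le x_n\le B^++X+X'.$$
Put $z:=4\sqrt{c_1nv}$, so that $2n\delta\le z/2$. If $x_n\ge nq_0+z$, then $\mathbb E[X+X'\mid x_n]\ge z/2$. Otherwise,
$$\mathbb E[X'\mid x_n]\ge z\,\mathbb P(B^--\mathbb EB^-\ge3z)\ge cz\,e^{-Cz^2/n}\ge cz\,e^{-v/2}.$$
The middle step is the standard lower bound on binomial tails. It applies because, for small $c_1$, the ratio $z/n$ is small and the success probability is bounded away from 0 and 1. This proves (21).

*Step 2 (Summing over scales).* Let $h:=1\vee\log(G/\kappa)$, so that $h\le2\Lambda$. Put $\Delta_0:=T^{-1/2}$ and $\Delta_k:=\delta_k\vee\sqrt{h/T}$ for $1\le k\le\kappa$. For $0\le k<\kappa$, define
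$$l_k:=\log(\Delta_{k+1}/\Delta_k)\ge0,\qquad v_k:=\min\{l_k\vee1,h\},$$
and set $v_\kappa:=1$. Note that $\sum_kl_k=\Lambda/2$. Let $\theta_0:=e^{l_0}\sqrt{v_1}$, and $\theta_k:=e^{l_k}v_{k+1}$ for $k\ge1$. We claim that
$$\sum_{k=0}^{\kappa-1}\theta_k\le C\kappa e^h. \tag{22}$$

We have $\theta_k\le Ch$ in each of the following cases: $k=0$ and $\Delta_1=\sqrt{h/T}$; $k\ge1$ and $l_k<1$; or $k\ge1$ and $\Delta_k^2>c_1/2$.

For every other $k$, we have $\Delta_i=\delta_i$ for all $i>k$. Apply (21) with $v=v_{k+1}$. If $k=0$, take $n=T$. If $k\ge1$, take $\delta=\Delta_k$ and $n=\lfloor c_1v/\Delta_k^2\rfloor$, which lies in $[v,T]$. Multiply by $\delta_{k+1}$, and use $e^{v}\le e\,\delta_i/\delta_{k+1}$ for $i>k+1$. This gives
$$c\,\theta_k\le\sum_{i>k}(\delta_{k+1}/\delta_i)^{1/2}N_i\delta_i^2 .$$
Along these indices $k$, the numbers $\delta_{k+1}$ grow by factors of at least $e$. So, on summing over $k$, each $N_i\delta_i^2$ receives a bounded coefficient. Now (20) gives (22).

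*Step 3 (Optimizing the spacing).* Put $\bar l:=\Lambda/(2\kappa)$. By (22) and the inequality of arithmetic and geometric means, $\sum_k\log\theta_k\le\kappa(h+C)$. In particular $h\ge\bar l-C$, and so $h\ge c\bar l$. Since $v_0,v_1\le h$, we also get
$$\frac\Lambda2+\sum_{k=0}^{\kappa-1}\log v_k-\frac32\log h\le\kappa(h+C).$$

Concavity of the logarithm on $[1,h]$, together with $\min\{l,h\}\ge l-e^{l-h}$, gives
$$\log v_k\ge\frac{\log h}h\big(l_k-e^{l_k-h}\big)-1 .$$
By (22), $\sum_ke^{l_k-h}\le C\kappa$. Hence
$$h\ge\bar l+\Big(\frac{\bar l}h-\frac3{2\kappa}\Big)\log h-C .$$

If $\bar l\ge h-\log h$, this yields $h\ge\bar l+(1-\frac3{2\kappa})\log h-C$. If $\bar l<h-\log h$, the same inequality is immediate. As $h\ge c\bar l$,
$$\max\{G,e\kappa\}=\kappa e^h\ge c\,\kappa\,T^{1/(2\kappa)}(\Lambda/\kappa)^{1-3/(2\kappa)}\ge c\Lambda(T/\Lambda^3)^{1/(2\kappa)}.$$
Finally, $G\ge\gamma\Lambda-C\ge c\kappa$, so the maximum may be replaced by $G$. □

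## 6 Discussion

For a single product, the results give the following picture.

| Number of prices $\kappa$ | Loss relative to continuous pricing |
|---|---|
| $2$ | order $(T\log T)^{1/4}$ |
| $2\le\kappa\le\log T$ | order $T^{1/(2\kappa)}(\log T)^{1-3/(2\kappa)}$ |
| $\log T\ll\kappa\ll(\log T)^{3/2}$ | $(1+o(1))\,\gamma(\log T)^3/(12\kappa^2)$ |
| $\Omega((\log T)^{3/2})$ | bounded |

The policies in the two regimes differ. With few prices, the seller deliberately runs ahead of or behind the fluid path, so that each further price need only correct in one direction. With many prices, steering no longer pays, and rounding attains the leading term in Theorem 1(b).

The results are asymptotic in the season length and inventory. They assume a smooth, known, stationary demand function and a non-degenerate fluid solution. They therefore complement the bounded-inventory learning results of Avramidis and den Boer (2021).

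Three questions remain open: the exact power of $\log T$ in Theorem 2 for general networks, the constant in Theorem 1(b) when $H$ is not diagonal, and the leading constant when $\kappa$ is proportional to $\log T$.
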